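# Optimal martingales for the concave order under dynamic risk constraints

Claude

*Autonomous unpublished manuscript*

## Application to portfolio insurance with a floor and a cap

**Abstract.** El Karoui and Meziou showed that, among martingales with a given initial value that dominate a suitably representable floor, one is preferred by every risk-averse agent. We prove that such a martingale exists, and is unique, under any feasible family of constraints imposed at arbitrary stopping times, provided each constraint is closed, convex, local, and preserved by conditional mean-preserving contractions. Floors, caps, and bounds on conditional variance, expected shortfall or continuation utility can be combined freely. The filtration need only satisfy the usual conditions. The optimal terminal value is a level fixed at time zero, truncated between two random variables that do not depend on the initial capital. For a compatible càdlàg floor and cap of class $(\mathcal D)$, we compute these variables through a two-sided Max-Plus decomposition with predictable indices.

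**Key words:** Concave stochastic order, Dynamic risk constraints, Max-Plus decomposition, Dynkin games, Portfolio insurance.

## 1 Introduction

An insured fund must stay above a guaranteed level throughout its life. It often has other obligations too: its value may have to remain in a band around a benchmark, or its residual risk may be capped at every date. Since the clients' utility functions are unknown, one would like a single strategy that meets all these obligations and is best for every risk-averse client.

For a floor alone, this question was answered in [EKM06, Theorem 2.2]. Suppose a càdlàg supermartingale $Z$ of class $(\mathcal D)$ can be written $Z_t=\mathbf E[\sup_{t\le s\le\zeta}L_s\mid\mathcal F_t]$, with $L$ progressive and upper semicontinuous from the right. Then $\mathbf E[\sup_{0\le s\le\zeta}L_s\mid\mathcal F_t]$ is the greatest martingale, for the concave order on terminal values, among those that dominate $Z$ and start from $Z_0$. The representation is established in [EKM08] when both $Z$ and the filtration are quasi-left-continuous. Related representations appear in [BEK04, BF03, BB18], and applications and variants in [EJL05, CEO12, CH26]. These results rest on a running supremum, which can correct the terminal value in one direction only.

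We obtain two improvements.

1. **General constraints (Theorem 2.1).** A unique greatest martingale exists under any feasible family of closed, convex, local constraints that are preserved by conditional mean-preserving contractions. The constraints may be two-sided and nonlinear. No representation or regularity in time is assumed.
2. **An explicit solution for a floor and a cap (Theorem 2.2).** A càdlàg supermartingale and a càdlàg submartingale above it, both of class $(\mathcal D)$, have a joint min–max representation with predictable indices, which gives the optimal martingale. The obstacles may touch and may jump at predictable times. Without the cap, this is a Max-Plus decomposition of every càdlàg supermartingale of class $(\mathcal D)$.

Several ingredients have antecedents. On a finite probability space, the floor-and-cap case of Theorem 2.1 belongs to the theory of least majorized elements [Vei71, Fuj80, Tam95]. The rule of keeping a quantity constant until it leaves a state-dependent interval is familiar from two-sided limited commitment, for a given utility [TW88, MZ15]. Constraints preserved by the unconditional convex order are used for static risk sharing in [BL26], from which we borrow the word *solid*. Our second proof uses the minimal pair of supermartingales of Bismut [Bis77]. The min–max expression has the form of the explicit double Skorokhod map [KLRS07, BKR09], and the link between two-sided control and stopping games is classical [KW01]. We know of no earlier version of either theorem in the generality given here.

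Section 2 states the martingale problem, solves an example, proves both theorems and derives a formula for game options. Section 3 returns to portfolio insurance with power utility in a complete market.

## 2 Martingale optimization problem

### 2.1 Portfolio insurance framework

The space $(\Omega,\mathcal F,(\mathcal F_t),\mathbf P)$ satisfies the usual conditions. The horizon $\zeta$ is a stopping time, possibly infinite. We write $\mathbf E_\tau$ for conditional expectation given $\mathcal F_\tau$. Admissible portfolios are càdlàg uniformly integrable martingales on $[0,\zeta]$, identified with their terminal values in $L^1=L^1(\mathcal F_\zeta)$. For the general theory of processes we refer to [DM].

The model problem, for a floor $Z$, a cap $Y$ and a concave utility $u$, is
$$\max\ \mathbf E[u(M_\zeta)]\quad\text{subject to}\quad M_0=x,\qquad Z_t\le M_t\le Y_t\ \text{ for all }t\le\zeta .$$
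For optional $Z$ and $Y$, the section theorem turns the pathwise constraint into the family of conditions $Z_\tau\le\mathbf E_\tau M_\zeta\le Y_\tau$, indexed by the stopping times $\tau\le\zeta$. Each of these restricts the conditional law of $M_\zeta$. We now isolate the properties of such restrictions that matter.

### 2.2 Conditional concave dominance

Let $\mathcal G\subset\mathcal F_\zeta$ be a $\sigma$-field. For $\xi,\eta\in L^1$, write $\xi\le_{cv}^{\mathcal G}\eta$ if $\mathbf E[g(\xi)|\mathcal G]\le\mathbf E[g(\eta)|\mathcal G]$ for every concave $g:\mathbb R\to\mathbb R$. The inequality then extends to upper semicontinuous concave $g$ with values in $[-\infty,\infty)$. The classical criterion [SS94], applied to regular conditional laws, shows that $\xi\le^{\mathcal G}_{cv}\eta$ is equivalent to
$$\mathbf E[\eta|\mathcal G]=\mathbf E[\xi|\mathcal G],\qquad \mathbf E[(\eta-m)^+|\mathcal G]\le\mathbf E[(\xi-m)^+|\mathcal G]\quad\text{for all }m\in\mathbb R.\tag{1}$$
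This relation implies the unconditional one, denoted by $\le_{cv}$.

**Definition 2.1.** A set $C\subset L^1$ is a *$\mathcal G$-constraint* if it is

- **(C1)** closed and convex;
- **(C2)** *local*: $\mathbf 1_A\xi+\mathbf 1_{A^c}\eta\in C$ whenever $\xi,\eta\in C$ and $A\in\mathcal G$;
- **(C3)** *solid*: $\eta\in C$ whenever $\xi\in C$ and $\xi\le_{cv}^{\mathcal G}\eta$.

By approximation with simple functions, (C1) and (C2) imply stability under convex combinations with $\mathcal G$-measurable weights.

Let $\kappa,\kappa'$ be $\mathcal G$-measurable, possibly infinite. Each of the following conditions defines a $\mathcal G$-constraint:

- a floor and a cap, $\kappa\le\mathbf E[\xi|\mathcal G]\le\kappa'$;
- a guaranteed continuation utility, $\mathbf E[u(\xi)|\mathcal G]\ge\kappa$, with $u$ concave and upper semicontinuous;
- a variance limit, $\mathbf{Var}(\xi|\mathcal G)\le\kappa$;
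- an expected shortfall limit at level $p\in(0,1)$, $\ \inf_{m\in\mathbb Q}\{p^{-1}\mathbf E[(m-\xi)^+|\mathcal G]-m\}\le\kappa$.

Convexity, locality and solidity are immediate. Closedness follows from $L^1$-continuity in the first and last cases, and from Fatou's lemma in the other two.

### 2.3 Formulation and resolution of the martingale problem

Let $(\tau_i)_{i\in I}$ be any family of stopping times bounded by $\zeta$, and let $C_i$ be an $\mathcal F_{\tau_i}$-constraint. Put
$$\mathcal K=\bigcap_{i\in I}C_i,\qquad \mathcal M(x)=\{M:\ M_\zeta\in\mathcal K,\ M_0=x\}.$$
We look for the greatest element of $\mathcal M(x)$ for the order $\le_{cv}$ on terminal values.

#### 2.3.1 Resolution in a particular case

Let $W$ be a Brownian motion and $\zeta$ an independent exponential time of rate $\gamma^2/2$, with $\gamma>0$. The filtration is generated by $W$ and $\mathbf 1_{\{\zeta\le t\}}$. Given $\delta>0$, we require $M_0=0$ and $|M_t-W_t|\le\delta$ for $t<\zeta$.

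Let $k>0$ be the unique solution of $k-\gamma^{-1}\tanh(\gamma k)=\delta$. Let $R=W-\Lambda$ be Brownian motion reflected in $[-k,k]$. Thus $\Lambda$ is continuous, of finite variation, starts from $0$, increases only when $R=k$, and decreases only when $R=-k$.

**Proposition 2.1.** *The greatest admissible martingale is*
$$M^\perp_t=\Lambda_t+f(R_t)\mathbf 1_{\{t<\zeta\}},\qquad f(y)=\frac{\sinh(\gamma y)}{\gamma\cosh(\gamma k)} .$$

*Proof.* Since $f''=\gamma^2f$ and $f'(\pm k)=1$, Itô's formula gives
$$d(\Lambda+f(R))=f'(R)\,dW+\tfrac{\gamma^2}{2}f(R)\,dt.$$
The drift compensates the jump $-f(R_\zeta)$ at $\zeta$, so $M^\perp$ is a local martingale. It is uniformly integrable because $M^\perp-W$ is bounded and $\mathbf E\zeta<\infty$.

Before $\zeta$ we have $W-M^\perp=R-f(R)$. This is an increasing function of $R$, equal to $\pm\delta$ at $R=\pm k$. Hence $M^\perp$ is admissible, and $\Lambda$ increases only at the floor and decreases only at the cap.

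We conclude by the integration by parts of [EKM06]. Let $M$ be admissible and put $D=M-M^\perp$, so that $D\,d\Lambda\ge0$. If $g$ is concave and $C^2$ with $g'$ bounded, then $g'(\Lambda)D$ is a local supermartingale of class $(\mathcal D)$ starting from $0$. Therefore
$$\mathbf E g(M_\zeta)-\mathbf E g(\Lambda_\zeta)\le\mathbf E[g'(\Lambda_\zeta)D_\zeta]\le0.$$
Such functions approximate $-(\cdot-m)^+$ uniformly, so (1) applies. $\square$

The optimal terminal value $\Lambda_\zeta$ thus results from repeated corrections in both directions. The general solution is built on this observation.

#### 2.3.2 Main result

For extended real numbers $y$ and $a\le b$, write $[y]_a^b=a\vee(y\wedge b)$. For real $m$,
$$\begin{aligned}
&[m]_a^b=m+(a-m)^+-(m-b)^+ &&\text{if } a<\infty,\ b>-\infty,\\
&([y]_a^b-m)^+=(a-m)^+ &&\text{if } y\le m,\\
&(m-[y]_a^b)^+=(m-b)^+ &&\text{if } y\ge m .
\end{aligned}\tag{2}$$

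**Definition 2.2.** A pair $a\le b$ of $\mathcal F_\zeta$-measurable extended real variables is a *collar* of a set $K\subset L^1$ if

- **(K1)** $[\lambda]_a^b\in K$ for every $\lambda\in\mathbb R$;
- **(K2)** $\mathbf E(a-m)^+\le\mathbf E(\xi-m)^+$ and $\mathbf E(m-b)^+\le\mathbf E(m-\xi)^+$ for all $\xi\in K$ and $m\in\mathbb R$.

We write $c(y)=[y]_a^b$, and $c$ inherits any indices carried by $a$ and $b$. By (K1), $a^+$ and $b^-$ are integrable.

**Theorem 2.1.** *Assume that $\mathcal K\ne\emptyset$.*

1. *The set $\mathcal K$ has a unique collar $(a,b)$.*
2. *Let $x$ be an $\mathcal F_0$-measurable initial capital with $\mathcal M(x)\neq\emptyset$. There is an $\mathcal F_0$-measurable $\Lambda$, with values in $[-\infty,\infty]$, such that*
$$M_t^\perp=\mathbf E_t\big[a\vee(\Lambda\wedge b)\big]$$
*belongs to $\mathcal M(x)$ and satisfies $M_\zeta\le_{cv}M^\perp_\zeta$ for all $M\in\mathcal M(x)$. It is the only element of $\mathcal M(x)$ with this property.*

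**Remark 2.1.** The problem of [EKM06] is the case $C_\tau=\{\xi:\mathbf E_\tau\xi\ge Z_\tau\}$, $x=Z_0$. By uniqueness, the martingale found there equals $M^\perp$ whenever it is defined. In general, the collar does not depend on $x$, and the whole family of intermediate constraints selects the same martingales as the single terminal constraint $a\le M_\zeta\le b$.

The proof uses three lemmas. The first explains how a collar yields optimality.

**Lemma 1.** *Let $K$ satisfy (C1) and (C2) for $\mathcal G$, and let $(a,b)$ be a collar of $K$. Below, $\Lambda$ is $\mathcal G$-measurable with values in $[-\infty,\infty]$.*

1. *If $c(\Lambda)\in L^1$, then $c(\Lambda)\in K$.*
2. *If $\xi\in K$, $c(\Lambda)\in L^1$ and $\mathbf E[c(\Lambda)|\mathcal G]=\mathbf E[\xi|\mathcal G]$, then $\xi\le^{\mathcal G}_{cv}c(\Lambda)$.*
3. *Every $\xi\in K$ satisfies $\mathbf E[a|\mathcal G]\le\mathbf E[\xi|\mathcal G]\le\mathbf E[b|\mathcal G]$, and admits a $\Lambda$ as in 2.*

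*Proof.* 1. For simple real $\Lambda$, use (K1) and locality. In general, choose simple real $\Lambda_n\to\Lambda$ lying between $0$ and $\Lambda$. Then $c(\Lambda_n)$ lies between $c(0)$ and $c(\Lambda)$, and so converges to $c(\Lambda)$ in $L^1$.

2. Apply (K2) to $\mathbf 1_A\xi+\mathbf 1_{A^c}c(m)$, with $A\in\mathcal G$. By (2) the contributions of $A^c$ cancel, so
$$\mathbf E[(a-m)^+|\mathcal G]\le\mathbf E[(\xi-m)^+|\mathcal G],\qquad \mathbf E[(m-b)^+|\mathcal G]\le\mathbf E[(m-\xi)^+|\mathcal G].\tag{3}$$
On $\{\Lambda\le m\}$, (2) and the first inequality give (1) with $\eta=c(\Lambda)$. On $\{\Lambda>m\}$, use the second inequality and the equality of conditional means.

3. Add $m$ to the first inequality in (3) and let $m\to-\infty$. This gives $\mathbf E[a|\mathcal G]\le\mathbf E[\xi|\mathcal G]$. The upper bound is symmetric.

A regular conditional law of $(a,b)$ provides a version of $v(\lambda)=\mathbf E[c(\lambda)|\mathcal G]$ that is nondecreasing and continuous on $[-\infty,\infty]$, with end values $\mathbf E[a|\mathcal G]$ and $\mathbf E[b|\mathcal G]$. Hence
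$$\Lambda=\inf\{\lambda\in\mathbb Q:\ v(\lambda)\ge\mathbf E[\xi|\mathcal G]\},\qquad \inf\emptyset=+\infty,$$
satisfies $v(\Lambda)=\mathbf E[\xi|\mathcal G]$. Finally, $c(\Lambda)-c(0)$ is nonnegative on $\{\Lambda\ge0\}$ and nonpositive on $\{\Lambda<0\}$. Thus $\mathbf E|c(\Lambda)-c(0)|=\mathbf E|v(\Lambda)-v(0)|<\infty$. $\square$

The next lemma is the central step. An earlier constraint, however nonlinear, does no more than truncate the level.

**Lemma 2.** *Let $K$ be as in Lemma 1, and let $C$ be a $\mathcal G$-constraint with $K\cap C\ne\emptyset$. There are $\mathcal G$-measurable $L\le U$, with values in $[-\infty,\infty]$, such that $(c(L),c(U))$ is a collar of $K\cap C$.*

*Proof.* For any $L\le U$ and $\lambda$, the monotonicity of $c$ and the inclusion $[c(L),c(U)]\subset[a,b]$ give
$$c\big([\lambda]_L^U\big)=[c(\lambda)]_{c(L)}^{c(U)}=[\lambda]_{c(L)}^{c(U)}.\tag{4}$$
Let $\mathcal A$ be the set of $\mathcal G$-measurable $\Lambda$ such that $c(\Lambda)\in K\cap C$. By Lemma 1 and the solidity of $C$,
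$$\text{every }\xi\in K\cap C\text{ satisfies }\xi\le_{cv}^{\mathcal G}c(\Lambda)\text{ for some }\Lambda\in\mathcal A.\tag{5}$$
In particular $\mathcal A\neq\emptyset$. By locality, $\mathcal A$ is stable under $\vee$ and $\wedge$.

Suppose $\Lambda_1\le\Lambda\le\Lambda_2$, with $\Lambda_1,\Lambda_2\in\mathcal A$ and $\Lambda$ $\mathcal G$-measurable. Then $c(\Lambda)$ is integrable, hence in $K$. There is a $\mathcal G$-measurable $\theta\in[0,1]$ for which
$$\xi=\theta c(\Lambda_1)+(1-\theta)c(\Lambda_2)\in K\cap C$$
has the same conditional mean as $c(\Lambda)$. Lemma 1 gives $\xi\le^{\mathcal G}_{cv}c(\Lambda)$, and solidity gives $\Lambda\in\mathcal A$.

Put $L=\operatorname{ess\,inf}\mathcal A$ and $U=\operatorname{ess\,sup}\mathcal A$. Choose $L_n\downarrow L$ and $U_n\uparrow U$ in $\mathcal A$, with $L_1\le U_1$. For real $\lambda$, the variables $[\lambda]_{L_n}^{U_n}$ belong to $\mathcal A$ by the previous paragraph. They converge to $[\lambda]_L^U$ and stay between $\lambda$ and $[\lambda]_{L_1}^{U_1}$. Dominated convergence and closedness give $c([\lambda]_L^U)\in K\cap C$. By (4), this is (K1).

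Property (K2) follows from (5), since $c(L)\le c(\Lambda)\le c(U)$ for every $\Lambda\in\mathcal A$. $\square$

**Lemma 3.** *A convex subset of $L^1$ has at most one collar. If $(K_j)$ is a decreasing net of closed convex sets with collars $(a_j,b_j)$, and $K=\bigcap_jK_j\ne\emptyset$, then $K$ has a collar $(a,b)$, and $c_j(\lambda)\to c(\lambda)$ in $L^1$ for every real $\lambda$.*

*Proof.* Fix $\lambda\in\mathbb R$. For $\xi\in K_j$ and $r\ge0$, (2) and (K2) give
$$\mathbf E\big(|c_j(\lambda)-\lambda|-r\big)^+=\mathbf E(a_j-\lambda-r)^++\mathbf E(\lambda-r-b_j)^+\le\mathbf E\big(|\xi-\lambda|-r\big)^+.\tag{6}$$
Consider the strictly convex function
$$\varphi(y)=\sqrt{1+(y-\lambda)^2}=1+\int_0^\infty(|y-\lambda|-r)^+(1+r^2)^{-3/2}\,dr.$$
By (6), $c_j(\lambda)$ is the unique minimizer of $\mathbf E\varphi$ on $K_j$. This argument applies to any convex set with a collar. Since $a$ and $b$ are the limits of $c(\lambda)$ as $\lambda\to\mp\infty$, uniqueness follows.

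Taking a fixed $\xi\in K$ in (6) shows that the variables $\xi_j=c_j(\lambda)$ are uniformly integrable. The minima $w_j=\mathbf E\varphi(\xi_j)$ increase to a finite limit. For $k\ge j$ the midpoint of $\xi_j$ and $\xi_k$ lies in $K_j$, so
$$\mathbf E\Big[\tfrac12\varphi(\xi_j)+\tfrac12\varphi(\xi_k)-\varphi\big(\tfrac{\xi_j+\xi_k}{2}\big)\Big]\le\tfrac12(w_k-w_j).$$
The integrand is nonnegative. For $\rho,\varepsilon>0$, it is bounded away from zero on $\{|\xi_j|\vee|\xi_k|\le\rho,\ |\xi_j-\xi_k|\ge\varepsilon\}$. Hence $(\xi_j)$ is Cauchy in probability, and therefore in $L^1$. Its limit $\xi^\lambda$ belongs to every $K_j$, so to $K$.

The family $\xi^\lambda$ is nondecreasing in $\lambda$. For $n\ge|\lambda|$, (4) gives $c_j(\lambda)=[\lambda]_{c_j(-n)}^{c_j(n)}$, and in the limit $\xi^\lambda=[\lambda]_{\xi^{-n}}^{\xi^n}$. Setting $a=\lim_n\xi^{-n}$ and $b=\lim_n\xi^n$, we obtain $\xi^\lambda=[\lambda]_a^b$, which is (K1). For $\xi\in K$,
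$$\mathbf E(a-m)^+=\mathbf E(\xi^m-m)^+=\lim_j\mathbf E(a_j-m)^+\le\mathbf E(\xi-m)^+.$$
The other half of (K2) is symmetric. $\square$

*Proof of Theorem 2.1.* Suppose first that $I=\{1,\dots,n\}$, and fix $\xi_0\in\mathcal K$. Let $T_1\le\dots\le T_n$ be the increasing rearrangement of the $\tau_i$. These are stopping times. The event $B_{ik}=\{\tau_i=T_k\}$ belongs to both $\mathcal F_{\tau_i}$ and $\mathcal F_{T_k}$, and these $\sigma$-fields have the same trace on it. Consequently
$$C'_k=\{\xi\in L^1:\ \mathbf 1_{B_{ik}}\xi+\mathbf 1_{B_{ik}^c}\xi_0\in C_i\ \text{ for all }i\}$$
is an $\mathcal F_{T_k}$-constraint. For each $i$ the events $B_{i1},\dots,B_{in}$ cover $\Omega$, so locality gives $\bigcap_kC'_k=\bigcap_iC_i$.

The space $L^1$ has the collar $(-\infty,+\infty)$. The set $C'_{k+1}\cap\dots\cap C'_n$ satisfies (C1) and (C2) for $\mathcal F_{T_k}$. Applying Lemma 2 for $k=n,n-1,\dots,1$ produces a collar of $\mathcal K$.

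For arbitrary $I$, apply Lemma 3 to the net of finite intersections. This proves part 1.

The set $\mathcal K$ satisfies (C1) and (C2) for $\mathcal F_0$, so Lemma 1 provides $\Lambda$ and the optimality of $M^\perp$. Any greatest element minimizes the strictly convex functional $\mathbf E\sqrt{1+M_\zeta^2}$ on the convex set $\mathcal M(x)$, and is therefore unique. $\square$

**Remark 2.2.** Convexity, locality, solidity and the use of a single filtration are all needed. On a finite space, a greatest element must have both the smallest maximum and the largest minimum. Take $x=0$.

- On three equally likely points, the segment $\{(1+\theta,1-2\theta,\theta-2):0\le\theta\le1\}$ has no greatest element. It violates only (C3) when $\mathcal G$ is trivial, and only (C2) when $\mathcal G$ contains all subsets.
- For the latter $\mathcal G$, the set $\{1,2\}\times\{-1,1\}\times\{-2,-1\}$ violates only convexity. Its centred elements are the two endpoints of that segment, which are not comparable.
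- On four equally likely points, prescribe the conditional means given $\sigma(\{1,2\})$ and given $\sigma(\{1,3\})$ so that $\xi_1+\xi_2=\xi_1+\xi_3=1$ and $\mathbf E\xi=0$. Then $\xi=(t,1-t,1-t,t-2)$. The maximum is smallest only at $t=1/2$, and the minimum is largest only at $t=3/2$.

#### 2.3.3 A two-sided Max-Plus decomposition

We now compute the collar for a floor and a cap. In this subsection and the next we take $\zeta=1$. The general case reduces to this one by stopping at $\zeta$ and mapping $[0,\infty]$ increasingly onto $[0,1]$. We assume:

**(H)** $Z$ is a càdlàg supermartingale of class $(\mathcal D)$. Either $Y$ is a càdlàg submartingale of class $(\mathcal D)$ with $Y\ge Z$, or $Y\equiv+\infty$.

Any càdlàg floor and cap of class $(\mathcal D)$ that enclose a martingale reduce to (H): replace $Z$ by its Snell envelope and $-Y$ by its Snell envelope. Let
$$\mathcal K=\{\xi\in L^1:\ Z_t\le\mathbf E_t\xi\le Y_t\ \text{ for all }t\}.$$
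We add one date $1^+$, placed after $1$.

**Theorem 2.2.** *Under (H), there are predictable processes $L\le U$ on $(0,1]$, with values in $[-\infty,\infty]$, with the following property. Put $L_{1^+}=Z_1$, $U_{1^+}=Y_1$, and*
$$a_t=\sup_{t<s\le1^+}\Big(L_s\wedge\inf_{s\le r\le1^+}U_r\Big),\qquad b_t=\inf_{t<s\le1^+}\Big(U_s\vee\sup_{s\le r\le 1^+}L_r\Big).\tag{7}$$
*Then*
$$Z_t=\mathbf E_t\,a_t,\qquad Y_t=\mathbf E_t\,b_t,\qquad 0\le t\le1,\tag{8}$$
*and $(a_0,b_0)$ is the collar of $\mathcal K$. In particular, the greatest admissible martingale starting from $Z_0$ is $M^\perp_t=\mathbf E_t\,a_0$.*

*If $Y\equiv+\infty$, then $U\equiv+\infty$ and $Z_t=\mathbf E_t\big[Z_1\vee\sup_{t<s\le1}L_s\big]$.*

**Remark 2.3.** The open left endpoint in (7) matters even without a cap. In a Brownian filtration, let $Z_t=W_t$ for $t<1$ and $Z_1=W_1-1$. Theorem 2.2 holds with $L=-\infty$ on $(0,1)$ and $L_1=W_1$.

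However, no progressive $L$ satisfies the hypothesis $Z_t=\mathbf E_t\sup_{[t,1]}L$ of [EKM06]. Indeed, for $t<1$ the variables $\sup_{[t,1]}L$ would be nonincreasing with constant mean, hence all equal, and so equal to $W_1$. Then $\sup_{[0,t]}L$ would be an $\mathcal F_t$-measurable lower bound for $W_1$, hence $-\infty$. This would force $W_1=L_1=Z_1$.

*Proof of Theorem 2.2.* We define $(a_t,b_t)$ as collars, and prove (7) at the end. When $Y\equiv+\infty$, the assertions about $b$, $\beta$, $\hat J$ and $\hat A$ below are trivial.

We use the following standard facts [DM, Chapters VI–VII]. Let $G$ be a càdlàg monotone process, not necessarily adapted, with $G_0$ and $G_1$ integrable. Its optional projection ${}^oG$ is a càdlàg super- or submartingale of class $(\mathcal D)$. The predictable projection of $G_-$ is $({}^oG)_-$. The finite variation part in the Doob–Meyer decomposition of ${}^oG$ is the dual predictable projection of $G-G_0$.

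**Step 1: the collars seen from time $t$.** For dyadic $t$, let $\mathcal K_t$ be the set of $\xi$ with $Z_s\le\mathbf E_s\xi\le Y_s$ for all dyadic $s\in[t,1]$. By right-continuity, $\mathcal K_0=\mathcal K$. For $2^nt$ an integer, define $\mathcal K_t^n$ in the same way, using only multiples $s$ of $2^{-n}$.

We claim that $\mathcal K_t$ contains some $\xi$ with $\mathbf E_t\xi=Z_t$ and, if $Y$ is finite, some $\xi$ with $\mathbf E_t\xi=Y_t$. (For separation results of this kind see [CS98].) If $Y\equiv+\infty$, use the Doob–Meyer martingale of $Z$ on $[t,1]$. Otherwise, let $s<s'$ be consecutive grid points. An $\mathcal F_s$-measurable variable in $[Z_s,Y_s]$ lies in $[\mathbf E_sZ_{s'},\mathbf E_sY_{s'}]$. It is therefore the conditional mean of $\theta Z_{s'}+(1-\theta)Y_{s'}$ for some $\mathcal F_s$-measurable $\theta\in[0,1]$. By forward induction, the sets $\{\xi\in\mathcal K^n_t:\mathbf E_t\xi=Z_t\}$ are nonempty. They are closed, convex, decreasing in $n$, and contained in the weakly compact order interval $[Z_1,Y_1]$. So their intersection is nonempty. The same argument works for $Y_t$.

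Let $(a_t,b_t)$ and $(a_t^n,b_t^n)$ be the collars of $\mathcal K_t$ and $\mathcal K_t^n$. By Lemma 3, $c^n_t(m)\to c_t(m)$ in $L^1$.

Lemma 1 and the claim give $\mathbf E_ta_t\le Z_t$. Letting $\lambda\to-\infty$ in $\mathbf E_tc_t(\lambda)\ge Z_t$ gives the reverse inequality. The argument for $b_t$ is symmetric. If $Y\equiv+\infty$, then $b_t=+\infty$ by (K2), because positive constants can be added to any element of $\mathcal K_t$. Thus (8) holds at dyadic times, and likewise for $(a^n_t,b^n_t)$.

For consecutive grid points $s<s'$, Lemma 2 and (4) provide $\mathcal F_s$-measurable $L'\le U'$ with
$$a_s^n=c^n_{s'}(L'),\qquad b^n_s=c^n_{s'}(U'),\qquad c_s^n(m)=c^n_{s'}\big([m]_{L'}^{U'}\big).\tag{9}$$
So $a^n$ is nonincreasing and $b^n$ is nondecreasing in time. By (2) and the convergence of $c^n_t(m)$, the same holds for $a$ and $b$. The functions $\mathbf Ea_t=\mathbf EZ_t$ and $\mathbf Eb_t=\mathbf EY_t$ are right-continuous. Hence $a$ and $b$ extend to càdlàg monotone processes on $[0,1]$ satisfying (8). Clearly $(a_1,b_1)=(Z_1,Y_1)$.

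**Step 2: a minimality property.** Fix $m\in\mathbb R$. The processes
$$\alpha_t=(a_t-m)^+,\qquad\beta_t=(m-b_t)^+$$
are nonincreasing. Let $J$ and $\hat J$ be their optional projections. By (2), $V=m+J-\hat J$ is the optional projection of $c_\cdot(m)$, so $Z\le V\le Y$.

*Claim.* Let $q$ be dyadic, and let $N,\hat N$ be nonnegative supermartingales on $[q,1]$ with $Z\le m+N-\hat N\le Y$. Then $J_q\le N_q$ and $\hat J_q\le\hat N_q$.

Put $J^n_s=\mathbf E_s(a^n_s-m)^+$ and $\hat J^n_s=\mathbf E_s(m-b^n_s)^+$. We prove $J^n\le N$ and $\hat J^n\le\hat N$ by backward induction on the grid. At time $1$ these read $(Z_1-m)^+\le N_1$ and $(m-Y_1)^+\le\hat N_1$, which hold by assumption. Suppose they hold at $s'$, and use (9) and (2).

- On $\{L'\le m\}$ we have $(a_s^n-m)^+=(a^n_{s'}-m)^+$. Hence $J^n_s=\mathbf E_sJ^n_{s'}\le N_s$.
- On $\{L'>m\}$ we have $U'>m$, so similarly $\hat J^n_s=\mathbf E_s\hat J^n_{s'}\le\hat N_s$. Moreover $c^n_s(m)=a^n_s$ there. By (8), $J^n_s=Z_s-m+\hat J^n_s\le Z_s-m+\hat N_s\le N_s$.

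The bound on $\hat J^n_s$ is symmetric. Letting $n\to\infty$ proves the claim.

**Step 3: where $a$ and $b$ move.** Let $A$ and $\hat A$ be the predictable increasing processes in the Doob–Meyer decompositions of $J$ and $\hat J$. A predictable set carries $dA$ if and only if it carries $-d\alpha$, and likewise for $d\hat A$ and $-d\beta$. We show:

- **(a)** $dA$ is carried by $\{V_-=Z_-\}$, and $d\hat A$ by $\{V_-=Y_-\}$;
- **(b)** some predictable set $D$ carries $dA$ while its complement carries $d\hat A$.

Note that if $B$ is adapted and increasing with $dB\le dA$, then
$$J_s-\mathbf E_s[B_1-B_s]=\mathbf E_s\big[J_1+(A-B)_1-(A-B)_s\big]$$
is a nonnegative supermartingale.

For (a), fix a dyadic $q<1$ and $\varepsilon>0$. For $s\ge q$ put
$$T=\inf\{r\ge q:V_r-Z_r\le\varepsilon\}\wedge1,\qquad B_s=\varepsilon\wedge(A_{s\wedge T}-A_q),\qquad N_s=J_s-\mathbf E_s[B_1-B_s].$$
Then $0\le J-N\le\varepsilon$, and $N=J$ on $[T,1]$. So $Z\le m+N-\hat J\le Y$ on $[q,1]$. Step 2 gives $N_q\ge J_q$, whence $A_T=A_q$. As $q$ ranges over the dyadics and $\varepsilon$ over the positive rationals, the intervals $(q,T]$ cover $\{V_->Z_-\}$. This proves the first half of (a), and the second is symmetric.

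For (b), let $h$ and $\hat h$ be predictable densities of $A$ and $\hat A$ with respect to $A+\hat A$. Define $dB=(h\wedge\hat h)\,d(A+\hat A)$. Subtracting $\mathbf E_s[B_1-B_s]$ from both $J$ and $\hat J$ leaves their difference unchanged. Step 2 with $q=0$ forces $B=0$, and we may take $D=\{h>0\}$.

**Step 4: the indices.** We now display the dependence on $m$, and restrict $m$ to $\mathbb Q$. Define the predictable process
$$\pi_s=\inf\{m:\ s\notin D^m\}.$$
For $m'\le m$ we have $-d\alpha^m\le-d\alpha^{m'}$. So $-d\alpha^m$ is carried by $\bigcap_{m'\le m}D^{m'}\subset\{\pi\ge m\}$. Also, $-d\beta^m$ is carried by $(D^m)^c\subset\{\pi\le m\}$.

On $\{Z_-<Y_-\}$ set
$$L_s=\sup\{m:\ V^m_{s-}=Z_{s-}\},\qquad U_s=\inf\{m:\ V^m_{s-}=Y_{s-}\},\tag{10}$$
with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. On $\{Z_-=Y_-\}$ set $L=U=\pi$. Both processes are predictable, and $L\le U$ because $V^m$ is nondecreasing in $m$. Almost surely, the following hold.

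- **(i)** For every rational $m$, $-d\alpha^m$ is carried by $\{L\ge m\}$ and $-d\beta^m$ by $\{U\le m\}$.
- **(ii)** For every $s$ with $a_{s-}<b_{s-}$, we have $L_s\le a_{s-}$ and $U_s\ge b_{s-}$.

Property (i) follows from (a) and the definition of $\pi$.

For (ii), consider the nonnegative nondecreasing process
$$G=c_\cdot(m)-a=(m\wedge b-a)^+.$$
The predictable projection of $G_-$ is $V^m_--Z_-$. Fix a dyadic $q$, and let $\Gamma=\{V^m_-=Z_-\}\cap(q,1]$. If $T$ is a predictable time whose graph lies in $\Gamma$, then $0\le G_q\le G_{T-}=0$ almost surely on $\{T<\infty\}$. By the predictable section theorem, $G_q=0$ almost surely on the projection of $\Gamma$ onto $\Omega$. Varying $q$, we find that, outside a single null set, $G_{s-}=0$ whenever $V^m_{s-}=Z_{s-}$. (This argument is familiar from the theory of random times [Jeu80].)

Thus, if $a_{s-}<b_{s-}$, the equality $V^m_{s-}=Z_{s-}$ implies $m\le a_{s-}$. Since $a_{s-}$ is finite, the equality fails for large $m$, so $Z_{s-}<Y_{s-}$. Then (10) gives $L_s\le a_{s-}$. The bound on $U_s$ is symmetric.

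Finally, put $a_{1^+}=-\infty$ and $b_{1^+}=+\infty$, and interpret left limits at $1^+$ as values at $1$. The measures $-d\alpha^m$ and $-d\beta^m$ acquire the masses $(Z_1-m)^+$ and $(m-Y_1)^+$ at $1^+$. Properties (i) and (ii) remain true.

**Step 5: proof of (7).** The argument is pathwise. Fix $t\in[0,1]$, and let $\tilde a_t$ denote the first right-hand side in (7).

Let $s>t$. If $a_{s-}<b_{s-}$, then $L_s\le a_{s-}\le a_t$ by (ii). Suppose instead that $a_{s-}=b_{s-}$. For every rational $m>b_{s-}$, the measure $-d\beta^m$ gives mass $m-b_{s-}>0$ to $[s,1^+]$. By (i), $U_r\le m$ for some $r\ge s$. So $\inf_{r\ge s}U_r\le b_{s-}=a_{s-}\le a_t$. This proves $\tilde a_t\le a_t$.

Conversely, let $m<a_t$ be rational. The measure $-d\alpha^m$ gives mass $a_t-m>0$ to $\{s>t:a_s<a_t\}$. By (i), this set contains some $s$ with $L_s\ge m$, and then $U_s\ge m$ as well. For $r>s$ we have
$$a_{r-}\le a_s<a_t\le b_t\le b_{r-},$$
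so (ii) gives $U_r\ge b_{r-}>m$. Hence $\tilde a_t\ge m$, and therefore $\tilde a_t=a_t$. The formula for $b_t$ is symmetric.

By Lemma 1, with $\Lambda=-\infty$, $a_0$ belongs to $\mathcal K$ and is the greatest terminal value with initial capital $Z_0$. If $Y\equiv+\infty$, (10) gives $U\equiv+\infty$. $\square$

#### 2.3.4 Application to game options

In [EKM06], a running supremum prices American calls for all strikes at once. The pair $(L,U)$ does the same for a family of stopping games. For $m\in\mathbb R$ and stopping times $\tau,\sigma$ with values in $[t,1]$, consider the payoff
$$R^m(\tau,\sigma)=Z_\tau\mathbf 1_{\{\tau\le\sigma,\ \tau<1\}}+Y_\sigma\mathbf 1_{\{\sigma<\tau\}}+[m]_{Z_1}^{Y_1}\mathbf 1_{\{\tau=\sigma=1\}}.$$
That such games have a value is classical [Bis77, LM84]. The point here is the formula.

**Proposition 2.2.** *Under (H), for every $m\in\mathbb R$,*
$$\operatorname*{ess\,sup}_\tau\operatorname*{ess\,inf}_\sigma\mathbf E_tR^m(\tau,\sigma)=\operatorname*{ess\,inf}_\sigma\operatorname*{ess\,sup}_\tau\mathbf E_tR^m(\tau,\sigma)=\mathbf E_t\big[a_t\vee(m\wedge b_t)\big].$$

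*Proof.* The right-hand side is $V^m_t$. Let $\tau_\varepsilon=\inf\{s\ge t:V^m_s\le Z_s+\varepsilon\}\wedge1$. By Step 3(a), $A$ is constant on $[t,\tau_\varepsilon]$, so $V^m$ is a submartingale of class $(\mathcal D)$ there. For every $\sigma$ we have $R^m(\tau_\varepsilon,\sigma)\ge V^m_{\tau_\varepsilon\wedge\sigma}-\varepsilon$. Hence the lower value is at least $V_t^m-\varepsilon$. Symmetrically, $\sigma_\varepsilon=\inf\{s\ge t:V^m_s\ge Y_s-\varepsilon\}\wedge1$ shows that the upper value is at most $V^m_t+\varepsilon$. $\square$

In particular, where the obstacles are separated, the indices (10) are the critical levels $m$ at which the value of the game meets the floor and the cap.

## 3 Application to portfolio insurance

### 3.1 Change of numéraire

We use the reduction of [EKM06, Section 3]. Let $\mathcal F_0$ be trivial, and consider a complete market with state price density $H>0$, $H_0=1$. Portfolios are the processes $X$ for which $HX$ is a uniformly integrable martingale. Let $u(x)=x^{1-p}/(1-p)$ on $\mathbb R_+$, with $0<p<1$, and assume $\mathbf E[H_\zeta^{1-1/p}]<\infty$.

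The unconstrained optimal portfolio $S$ with $S_0=1$ satisfies $S_\zeta^{-p}=\kappa H_\zeta$ for a constant $\kappa>0$. Define $d\mathbf Q=H_\zeta S_\zeta\,d\mathbf P$. The map $X\mapsto M=X/S$ is a bijection from portfolios onto uniformly integrable $\mathbf Q$-martingales. For $X\ge0$,
$$\mathbf E_{\mathbf P}[u(X_\zeta)]=\kappa\,\mathbf E_{\mathbf Q}[u(M_\zeta)].\tag{11}$$

### 3.2 The constrained problem

Let $0\le\underline X\le\overline X\le+\infty$ be optional processes. We require $\underline X_t\le X_t\le\overline X_t$ at all dates. We also allow any further family of constraints on $X_\zeta/S_\zeta$, imposed at stopping times, that satisfy Definition 2.1 under $\mathbf Q$. One example is a limit on the conditional $\mathbf Q$-variance of the performance relative to $S$.

**Corollary 3.1.** *Suppose some portfolio satisfies all the constraints. There are random variables $a\le b$ such that, for every feasible initial capital $x$, the unique optimal portfolio has terminal value*
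$$X^*_\zeta=(aS_\zeta)\vee\big((\lambda S_\zeta)\wedge(bS_\zeta)\big),$$
*where $\lambda\in[-\infty,\infty]$ is chosen so that $\mathbf E_{\mathbf P}[H_\zeta X^*_\zeta]=x$. If only the floor and the cap are imposed, and $Z=\underline X/S$ and $Y=\overline X/S$ satisfy (H) under $\mathbf Q$, then $(a,b)$ is given by (7) at $t=0$.*

*Proof.* Apply Theorem 2.1 under $\mathbf Q$ and use (11). The optimal value is finite and $u$ is strictly concave, so the optimizer is unique. The last assertion is Theorem 2.2. $\square$

The manager thus holds the unconstrained strategy, buys a put with path-dependent strike $aS_\zeta$, and sells a call with path-dependent strike $bS_\zeta$. A change in capital changes only $\lambda$.

## 4 Conclusion

The existence of a best martingale for all risk-averse agents does not depend on the constraint being one-sided, linear or regular in time. It holds for every feasible family of closed, convex, local and solid constraints in a single filtration, and the solution is always given by a collar.

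For a càdlàg floor and cap of class $(\mathcal D)$, the collar is the min–max functional (7) of two predictable indices. We do not claim that these indices are unique. For nonlinear constraints, the collar is obtained as a limit of the finite recursions of Lemma 2, and we give no closed formula. As in [EKM06], the passage from martingales to portfolios in Section 3 relies on market completeness and power utility.
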